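# From Strongly Consistent Estimators to Exact Confidence Regions in Linear Regression with Symmetric Noise and Gaussian Dither

Claude

*Autonomous unpublished manuscript*

**Abstract**—Strong consistency of exact, distribution-free confidence regions has so far been established one construction at a time. For linear regression with deterministic regressors and sign-symmetric noise, we reduce it to strong consistency of point estimators. Any measurable estimator is turned into regions with exact finite-sample coverage. These regions shrink almost surely to the true parameter whenever the estimator is strongly consistent after an independent Gaussian dither is added to the outputs. The dither variances must be positive, but can be arbitrarily small. Consequently, on any noise class closed under such a dither, three objects exist together or not at all: strongly consistent estimators, exact and strongly consistent regions, and terminating stopping rules of guaranteed accuracy. Under an additional rate condition (slightly faster than $n^{-1/4}$ for bounded regressors and constant dither), the regions eventually lie in the ball prescribed by the true conditional error distribution at any higher confidence level. The construction uses exact integration, and no computational efficiency is claimed.

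## I. INTRODUCTION

A strong consistency theorem says that an estimate will eventually be accurate. It does not tell the user whether this has already happened. That requires a confidence region, and in general the first kind of guarantee does not imply the second. For i.i.d. zero-mean noise, the sample mean is strongly consistent, yet no useful distribution-free confidence interval exists [1].

The Sign-Perturbed Sums (SPS) method of Csáji, Campi and Weyer [2] gives regions of exact coverage when the noise is symmetric. Its authors proved strong consistency under convergent excitation and growth conditions on the regressors and the noise variances [3], and later bounded its asymptotic shape [4]. Separate analyses cover instrumental variables [5], ARX systems [6], permuted residuals [7] and finite-sample sizes [8]. Each relies on the algebraic form of particular sums.

This paper asks whether there is a general reason behind such results. *If the parameter can be identified at all, can it be identified with an exact guarantee?*

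For deterministic regressors and sign-symmetric noise, the answer is yes, provided that the estimator tolerates some Gaussian dither. The estimator is treated as a black box. It need not be continuous, symmetric or equivariant, and its convergence may be arbitrarily slow and non-uniform. Under a rate condition that involves the dither, exactness also costs nothing in asymptotic size. Neither the dither condition nor the rate condition can simply be deleted.

The closest earlier results are as follows.

- Exact calibration of an arbitrary statistic by sign changes is classical [9]. Consistency of the resulting tests is known for statistics with bounded randomization mean [10] and for subadditive statistics [11]. For general estimators it fails (Section II-C).
- Hartigan's subsample method [12] and the HulC [13] accept black-box estimators. They need the estimator to be accurate on subsamples, and the HulC is in general wider than the ideal interval.
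- Finite-sample valid regions based on arbitrary predictors are constructed in [14].
- Sign-flip regions of asymptotically ideal size are obtained for a mean vector, under moment conditions, in [15].

To our knowledge, neither the equivalence nor the black-box size theorem below was known.

Section II presents the construction and its coverage. Strong consistency is treated in Section III and asymptotic size in Section IV. Section V contains examples and counterexamples. All proofs are collected in the appendices.

## II. THE SIGN-PERTURBED ESTIMATES METHOD

### A. Problem Setting

We observe
$$Y_t=\varphi_t^T\theta^*+N_t,\qquad t=1,2,\dots,$$
where $Y_t$ and $N_t$ are scalars and $\theta^*\in\mathbb R^d$ is unknown. In sequence notation, $Y=\Phi\theta^*+N$. The residual sequence of a candidate $\theta$ is
$$e(\theta)\triangleq Y-\Phi\theta=N+\Phi\delta,\qquad \delta\triangleq\theta^*-\theta .$$
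Entrywise products and absolute values are written $x\circ y$ and $|x|$. The closed Euclidean ball with center $c$ and radius $r$ is $B_r(c)$.

A sequence of regions is *strongly consistent* if, with probability one, for every $\varepsilon>0$ all but finitely many of them are contained in $B_\varepsilon(\theta^*)$.

An *estimator* is a sequence of Borel maps $T_n:\mathbb R^n\to\mathbb R^d$. When applied to a longer sequence, $T_n$ reads the first $n$ entries. It may depend on the regressors and on independent auxiliary randomness.

A *dither* is a sequence $G$ of independent variables $G_t\sim\mathcal N(0,s_t^2)$ with $s_t>0$, independent of $N$. It is added to the recorded outputs and is never injected into the system.

### B. Main Assumptions

**A1** *For every deterministic sequence of signs $\sigma$, the sequences $\sigma\circ N$ and $N$ have the same law.*

**A2** *The regressors are deterministic, and $\varphi_1,\dots,\varphi_{n_0}$ span $\mathbb R^d$ for some $n_0$.*

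Independent symmetric noise satisfies A1, whatever its tails. Dependent magnitudes are also allowed. Throughout, $n\ge n_0$.

### C. Intuitive Idea

The obvious plan is to imitate SPS: run $T_n$ on the dithered residuals and on sign-perturbed copies, and exclude $\theta$ if the unperturbed output is among the largest in norm. This can fail completely. Let $d=1$ and $\varphi_t=1$, let $N_t$ and $G_t$ be i.i.d. $\mathcal N(0,1/2)$, and take
$$T_n(y)=\bar y_n+n^{1/10}\,(v_n(y)-1),\tag{1}$$
where $\bar y_n$ and $v_n$ are the sample mean and variance. This estimator is strongly consistent for the noise $N+G$. The perturbed and dithered residuals have variance $1+\delta^2$, so their estimates grow like $n^{1/10}\delta^2$. The unperturbed estimate tends to $\delta$. Every false parameter is therefore eventually *accepted*.

The difficulty is that random signs produce data on which nothing is known about the estimator. We use two perturbations that avoid this.

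The first is a *mirror*, which reverses all signs after some time $j$. Up to finitely many entries, the mirrored residual sequence is $-\Phi\delta-N$. This is a legitimate data record with parameter $-\delta$, and the dither makes finitely many entries irrelevant. If $\theta$ is false, the true and mirrored runs of the estimator therefore separate, with the true run on the side of $\delta$. If $\theta$ is true, the two runs are equally likely, as in the reflection principle for random walks. We wait for the separation, record the winner, and place a new mirror. The data determine the waiting times, so no convergence rate is needed.

The second perturbation uses fully random signs, but only on an initial part of the record. After dithering, random signs act on $N+\Phi\delta$ almost as they act on $N$, as long as $\sum_t(\varphi_t^T\delta/s_t)^4$ is small. The length of that initial part is chosen from the residual magnitudes, which preserves exactness.

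### D. Formal Construction of the Confidence Region

We call the construction Sign-Perturbed Estimates (SPE). Below, $\mathbb P^*$ denotes probability over a sequence $\alpha$ of i.i.d. fair signs and an independent copy $g$ of the dither, with everything else held fixed.

**TABLE I. SPE-INITIALIZATION**

1. Choose $p\in(0,1)$ and put $\eta\triangleq1-p$. Choose the dither levels $s_t>0$ and a positive nonincreasing sequence $w_n\to0$.
2. Draw the dither $G$ and an independent vector $\xi\sim\mathcal N(0,I_d)$.
3. Let $L(x)$ be the least-squares estimate computed from $x_1,\dots,x_{n_0}$, and put
$$\bar T_n(x)\triangleq T_n\big(x+\Phi(\xi-L(x))\big)-\xi+L(x),\qquad \hat\theta_n\triangleq\bar T_n(Y+G).$$
4. Cut the time axis into consecutive blocks, closing each block as soon as its regressors span $\mathbb R^d$. Let $L_b(x)$ be the least-squares estimate from block $b$.

Step 3 makes the estimator equivariant:
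$$\bar T_n(x+\Phi v)=\bar T_n(x)+v,\qquad v\in\mathbb R^d.\tag{2}$$
If $T_n$ already has this property, then $\bar T_n=T_n$.

Let $\mathcal U$ be the set of the $2d$ signed coordinate vectors. For $u\in\mathcal U$ and $l\ge n_0$, a sequence $x$ is *$u$-positive at time $l$* if
$$\mathbb P^*\big(u^T\bar T_l(x+g)>0\big)>\tfrac12 .$$
This property depends only on $x_1,\dots,x_l$. The mirror at time $j$ is
$$M_jx\triangleq(x_1,\dots,x_j,-x_{j+1},-x_{j+2},\dots).$$

**TABLE II. SPE-ALARM$(x)$**

1. For each $u\in\mathcal U$ and $k\in\{n_0,\dots,n\}$, play the following game, with $j_0=k$.
   - Round $i$ ends at the first time $j_i>j_{i-1}$ at which $x$ and $M_{j_{i-1}}x$ are not both $u$-positive.
   - The round is *won* if it ends and $x$ is $u$-positive at time $j_i$. The game continues only after a win.

   Let $W_n^{u,k}$ be the number of rounds won by time $n$.
2. For each $u\in\mathcal U$, let $W_n^{u,0}$ be the largest $i\ge 0$ such that blocks $1,\dots,i$ are closed by time $n$ and $u^TL_b(x)>0$ for all $b\le i$.
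3. With $c_k\triangleq2d(k+1)(k+2)$, return
$$a_n(x)\triangleq\min_{u,k}\;c_k\,2^{-W_n^{u,k}}.$$

Small values of $a_n$ are evidence against symmetry, and $a_n(x)$ is nonincreasing in $n$. Step 2 is the device of [12], [13]. Its only role is to make the regions eventually bounded.

**TABLE III. SPE-INDICATOR$(\theta)$**

1. Put $x=e(\theta)$ and $F_k(r;x)\triangleq\mathbb P^*\big(\|\bar T_k(\alpha\circ x+g)\|\le r\big)$.
2. Call $k\in\{n_0,\dots,n\}$ *admissible* if $F_k(w_k/4;x)\ge1-\eta/2$. Let $\kappa$ be the largest admissible index, or $n_0$ if there is none.
3. For sequences $y$ and $z$, define
$$Z(y,z)\triangleq\begin{cases}\infty,&a_n(y)\le\eta/(2\kappa),\\ \|\bar T_\kappa(y+z)\|,&\text{otherwise.}\end{cases}$$
4. Let $\rho$ be the smallest $r$ with $\mathbb P^*\big(Z(\alpha\circ x,g)\le r\big)\ge p$.
5. Return 1 if $Z(x,G)\le\rho$ or $\theta=\hat\theta_n$. Otherwise return 0.

The SPE region $\hat\Theta_n$ is the set of those $\theta$ for which the indicator returns 1. For $\beta\in(0,1)$, we also define the nested sets
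$$C_n^\beta\triangleq\{\theta\in\mathbb R^d: a_n(e(\theta))>\beta\}.$$

**Theorem 1:** *Assume A1 and A2. For every estimator, consistent or not,*
$$\mathbb P(\theta^*\in\hat\Theta_n)=p\quad\text{for each }n\ge n_0,\qquad \mathbb P(\theta^*\in C_n^\beta\text{ for all }n\ge n_0)\ge1-\beta .$$

Appendix I contains the proof.

## III. STRONG CONSISTENCY

One further assumption is needed.

**A3** *(consistency under dither) For every $\theta\in\mathbb R^d$, $\;T_n(\Phi\theta+N+G)\to\theta$ almost surely.*

**Theorem 2:** *Under A1, A2 and A3, the regions $\hat\Theta_n$ are strongly consistent. So are the sets $C_n^\beta$, for every $\beta\in(0,1)$.*

The proof is in Appendix II. The levels $s_t$ may tend to zero arbitrarily fast. Assumption A3 concerns only the noise law at hand, and the estimator may behave arbitrarily under all others. The exclusion of false parameters is uniform over the whole unbounded set $\mathbb R^d\setminus B_\varepsilon(\theta^*)$.

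Call a class $\mathcal P$ of noise laws *dither-closed* if, for some fixed positive sequence $\{s_t\}$, it contains the law of $N+G$ whenever it contains that of $N$. Examples are the i.i.d. symmetric laws, the independent symmetric laws with tight marginals, and the noise class of [3].

**Corollary 3:** *Assume A2, and let $\mathcal P$ be a dither-closed class of laws satisfying A1. With randomized procedures allowed, the following are equivalent.*

*(a) Some estimator is strongly consistent for every $\theta^*$ and every noise in $\mathcal P$.*

*(b) For every $p\in(0,1)$ there are regions, each containing a measurable point estimate, that have coverage exactly $p$ for all $n\ge n_0$ under A1, and are strongly consistent for every $\theta^*$ and every noise in $\mathcal P$.*

*(c) For every $\varepsilon>0$ and $\beta\in(0,1)$ there is a stopping rule with output $\bar\theta$ that stops almost surely for every $\theta^*$ and every noise in $\mathcal P$, and satisfies, under A1 alone,*
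$$\mathbb P\big(\text{the rule stops and }\|\bar\theta-\theta^*\|>\varepsilon\big)\le\beta .$$

The sample size in the consistency theorem of [3] depends on the unobserved noise. Statement (c) provides an observable time at which accuracy $\varepsilon$ can be declared. It also allows estimators to be combined without knowing which of them works.

**Corollary 4:** *Assume A2. Fix $p\in(0,1)$, a dither, and countably many estimators. There is a single sequence of regions that has coverage exactly $p$ under A1, and is strongly consistent whenever A1 holds and at least one of the estimators satisfies A3.*

The list may, for instance, contain every estimator that can be written as a finite program. Both corollaries are proved in Appendix III.

## IV. ASYMPTOTIC SIZE

Let $Q_n(q)$ be the $q$-quantile of the true law of $\|\hat\theta_n-\theta^*\|$, conditional on the noise magnitudes $|N|$ (and on $\xi$ and any randomness inside $T$). An oracle that knew these magnitudes could report $B_{Q_n(q)}(\hat\theta_n)$ as a region of level $q$. To compare SPE with this oracle, we assume:

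**A4** *(tuning) For all $n$, $w_{n+1}\ge w_n/2$. Moreover, $\lambda_n\log n\to0$, where*
$$\lambda_n\triangleq w_n^4\sum_{t=1}^n\frac{\|\varphi_t\|^4}{s_t^4}.$$

**A5** *(crude rate) For every $\theta\in\mathbb R^d$, $\;\|T_n(\Phi\theta+N+G)-\theta\|=o(w_n)$ almost surely.*

For bounded regressors and constant $s_t$, one can take $w_n=n^{-1/4}/\log(n+2)$. For bounded regressors and the vanishing dither $s_t=t^{-1/8}$, one can take $w_n=n^{-2/5}$. The actual rate of the estimator need not be known.

**Theorem 5:** *Assume A1, A2, A4 and A5, and let $p'\in(p,1)$. Almost surely, for all large $n$,*
$$\hat\Theta_n\subseteq B_{Q_n(p')}(\hat\theta_n).$$
*If, for every $\theta$, the error in A5 is also almost surely $O(r_n)$, where $r_n>0$ is deterministic, then $\sup_{\theta\in\hat\Theta_n}\|\theta-\theta^*\|=O(r_n)$ almost surely.*

Appendix IV contains the proof. No limit distribution or linear expansion of the estimator is assumed. The level cannot be lowered below $p$: for $p'<p$, Theorem 1 shows that the inclusion fails with probability at least $p-p'$ at every $n$. Ellipsoids in place of balls are obtained by a fixed linear change of coordinates.

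## V. EXAMPLES

### A. Least Squares

Suppose that $\lambda_{\min}(\sum_{t\le n}\varphi_t\varphi_t^T)\to\infty$ and that $\{s_t\}$ is bounded. Under this design condition, least squares is strongly consistent for independent zero-mean errors with bounded variances [16], and in particular for $G$. By linearity, A3 holds exactly when least squares is strongly consistent for $N$ itself. This covers the setting of [3]. It also covers independent symmetric noise of bounded variance under arbitrarily slowly diverging excitation.

Now let the regressors be bounded with $\frac1n\sum_{t\le n}\varphi_t\varphi_t^T\to I$, and let the noise be i.i.d. symmetric with variance $v\in(0,\infty)$. Take $s_t=t^{-1/8}$ and $w_n=n^{-2/5}$. Kolmogorov's convergence theorem and Kronecker's lemma give A5. By Lindeberg's theorem, applied conditionally on $|N|$, the quantity $nQ_n(p')^2/v$ tends to the $p'$-quantile of $\chi^2_d$. Theorem 5 then yields the classical asymptotic radius, as [4] does for SPS.

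### B. Nonlinear Estimators

Let $d=1$, $\varphi_t=1$ and $s_t=s$, and let the noise be independent and symmetric with tight marginals. The densities of $N_t+G_t$ are uniformly bounded below near zero. By Hoeffding's inequality, the sample median has error $O(\sqrt{\log n/n})$ almost surely. With $w_n=n^{-1/4}/\log(n+2)$, the regions inherit this rate, for Cauchy noise as well.

The estimator (1), for which the direct use of SPS excludes nothing, also satisfies A5 with this $w_n$.

### C. Limits of the Results

**Proposition 6:** *Let $d=1$. Let $\Theta_n$ be any regions with coverage at least $0.95$ for every $\theta^*$ and every independent symmetric noise.*

*(i) Let $\varphi_t=1$, $N_1=0$, and let $N_t\sim\mathcal N(0,4^t)$ be independent for $t\ge2$. The estimator $Y_1$ has no error, but $\mathbb P(\theta^*-1\in\Theta_n)\ge2/3$ for all $n$.*

*(ii) Let $\varphi_t=2^{t^2}$, $s_t=1$, and let $N_t$ be i.i.d. standard normal. The estimator $T_n(y)=y_n/\varphi_n$ has error $O(n/\varphi_n)$ almost surely under dither, but $\mathbb P\big(\theta^*-\tfrac1{4\varphi_{n-1}}\in\Theta_n\big)\ge2/3$ for all $n\ge2$.*

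By (i), Corollary 3 is false without a closure condition. By (ii), no method can inherit every convergence rate, since $\varphi_n/(n\varphi_{n-1})\to\infty$. Appendix V contains the proof.

## VI. SUMMARY AND CONCLUSION

For linear regression with deterministic regressors and a dither-closed class of sign-symmetric noises, exact and strongly consistent confidence regions exist precisely when strongly consistent estimators do. The conversion is explicit. Under A4 and A5, it also preserves the convergence rate and matches the conditional oracle up to an arbitrarily small change of confidence level.

The results do not cover regressors generated by feedback. They assume that the probabilities $\mathbb P^*$ are evaluated exactly, and they give no deterministic bound on the time at which the asymptotic inclusions begin.

## APPENDIX I
## PROOF OF THEOREM 1: EXACT COVERAGE

We condition on $\xi$ and on any randomness inside $T$, so that $\bar T_n$ is a fixed map. By A1, we may write $N=\sigma\circ|N|$, where $\sigma$ is a sequence of i.i.d. fair signs independent of $|N|$.

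**Lemma 7:** *If a random sequence $X$ satisfies A1, then for every $\beta>0$,*
$$\mathbb P(a_n(X)\le\beta\text{ for some }n)\le\beta .$$

*Proof.* Fix $u\in\mathcal U$ and $k\ge n_0$. Let $D_i$ be the set of sequences that win rounds $1,\dots,i$, with $D_0$ the whole space.

Suppose that $x\in D_i$ and $j_{i-1}(x)=j$. The first $i-1$ rounds are determined by the first $j$ entries, so $M_jx$ wins them too, with the same end times. Since $M_jM_jx=x$, round $i$ for $M_jx$ compares the same two sequences as round $i$ for $x$. It therefore ends at the same time. At that time $x$ is $u$-positive and $M_jx$ is not, so $M_jx$ does not win. Hence
$$M_j\big(D_i\cap\{j_{i-1}=j\}\big)\subseteq(D_{i-1}\setminus D_i)\cap\{j_{i-1}=j\}.$$
The map $M_j$ preserves the law of $X$. Summing over $j$ gives $\mathbb P(X\in D_i)\le\mathbb P(X\in D_{i-1}\setminus D_i)$. By induction, $\mathbb P(X\in D_i)\le2^{-i}$.

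For $k=0$, start from the set $\{x:u^TL_b(x)>0\text{ for all }b\le i\}$ and reverse the signs on any subset of the first $i$ blocks. This produces $2^i$ disjoint sets of equal probability.

In both cases, $\mathbb P(\sup_nW_n^{u,k}\ge i)\le2^{-i}$. Thus the probability that $c_k2^{-W_n^{u,k}}\le\beta$ for some $n$ is at most $\beta/c_k$. Finally, $\sum_{u\in\mathcal U}\sum_{k\ge0}1/c_k=1$. $\square$

Taking $X=N=e(\theta^*)$ proves the claim about $C_n^\beta$.

Next, $\bar T_k(y+g)$ has a density for every fixed $y$ and every $k\ge n_0$. To see this, write the first $k$ entries of $g$ as $\Phi\zeta+g^\perp$, where $\zeta$ is the least-squares estimate with weights $s_t^{-2}$. The vector $\zeta$ is nondegenerate Gaussian and independent of $g^\perp$. By (2), $\bar T_k(y+g)=\zeta+\bar T_k(y+g^\perp)$, which has a density. In particular, $\mathbb P(\hat\theta_n=\theta^*)=0$.

In Table III, the index $\kappa$, the function $Z$ and the threshold $\rho$ depend on $x$ only through $|x|$. Lemma 7, applied to $\alpha\circ x$, gives
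$$\mathbb P^*\big(Z(\alpha\circ x,g)\le r\big)\ge F_\kappa(r;x)-\frac{\eta}{2\kappa}.\tag{3}$$
Hence $\rho<\infty$. The left side of (3) is continuous in $r$, by the density property, and vanishes at $r=0$. It therefore equals $p$ at $r=\rho$.

Given $|N|$, the pair $(N,G)$ has the law of $(\alpha\circ|N|,g)$. It follows that $\mathbb P(\theta^*\in\hat\Theta_n\mid|N|)=p$. $\square$

We record two consequences for later use. By (2) and the finiteness of $\rho$, every $\theta\in\hat\Theta_n\setminus\{\hat\theta_n\}$ satisfies
$$a_n(e(\theta))>\frac\eta{2\kappa}\qquad\text{and}\qquad\|\hat\theta_\kappa-\theta\|\le\rho .\tag{4}$$
By (3),
$$\rho\le w_\kappa/4\quad\text{whenever $\kappa$ is admissible.}\tag{5}$$

## APPENDIX II
## PROOF OF THEOREM 2: STRONG CONSISTENCY

By A3 and Fubini's theorem, almost every $(N,G)$ satisfies $T_n(\Phi\theta+N+G)\to\theta$ for Lebesgue-almost every $\theta$. Moreover,
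$$\hat\theta_n-\theta^*=\bar T_n(N+G)=T_n(\Phi\vartheta+N+G)-\vartheta,\qquad\vartheta\triangleq\xi-L(N+G).$$
Given all the other variables, $\vartheta$ has a density. Therefore
$$\bar T_n(N+G)\to0\quad\text{almost surely.}\tag{6}$$
The same argument transfers the almost sure bounds $o(w_n)$ and $O(r_n)$ of Theorem 5 to $\bar T_n(N+G)$. From now on, $\xi$ and any randomness inside $T$ are fixed at values for which (6) holds. Almost all values qualify.

The next lemma shows that the dither forces the estimator to forget any finite part of the record. The use of Gaussian noise to stabilize an arbitrary function is familiar from randomized smoothing [17].

**Lemma 8:** *Let $K_{j,c}$ be the set of sequences that vanish after time $j$ and have entries in $[-c,c]$. For almost every $N$, for all $j$, $c$, $\varepsilon>0$ and both signs,*
$$\lim_{l\to\infty}\ \sup_{z\in K_{j,c}}\mathbb P^*\big(\|\bar T_l(\pm N+z+g)\|\ge\varepsilon\big)=0 .$$

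*Proof.* The sequences $-N+G$ and $N+G$ have the same law. By (6) and Fubini's theorem, almost every $N$ satisfies $\bar T_l(\pm N+g)\to0$ for almost every $g$. This proves the claim for $z=0$.

For $z\in K_{j,c}$, the density of the law of $z+g$ with respect to that of $g$ has second moment $\exp(\sum_{t\le j}z_t^2/s_t^2)$. By the Cauchy–Schwarz inequality, every Borel set $S$ satisfies
$$\mathbb P^*(z+g\in S)\le\exp\Big(\frac{c^2}2\sum_{t\le j}s_t^{-2}\Big)\,\mathbb P^*(g\in S)^{1/2}.$$
Take $S=\{y:\|\bar T_l(\pm N+y)\|\ge\varepsilon\}$. $\square$

It follows that infinitely many blocks are closed in Table I. Otherwise, some $v\ne0$ would be orthogonal to all but finitely many regressors, and $z=\Phi v$ would belong to some $K_{j,c}$. Then $\bar T_l(N+g)$ and $\bar T_l(N+z+g)=v+\bar T_l(N+g)$ would both tend to zero in $\mathbb P^*$-probability, which is impossible.

**Lemma 9:** *Almost surely, for every $\varepsilon>0$,*
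$$\sup_{\|\theta-\theta^*\|>\varepsilon}a_n(e(\theta))\to0 .$$

*Proof.* Fix $N$ as in Lemma 8, and fix $\varepsilon,\beta>0$. For each $\delta$, choose $u=u(\delta)\in\mathcal U$ with $u^T\delta\ge\|\delta\|/\sqrt d$. Write $x=N+\Phi\delta$.

*Distant parameters.* Choose $i_0\ge1$ with $c_02^{-i_0}\le\beta$, and put $D\triangleq\sqrt d\,\max_{b\le i_0}\|L_b(N)\|$. If $\|\delta\|>D$, then
$$u^TL_b(x)=u^T\delta+u^TL_b(N)>0\quad\text{for all }b\le i_0 .$$
Thus $a_n(x)\le\beta$ as soon as $i_0$ blocks are closed.

*The remaining parameters.* Let $\varepsilon<\|\delta\|\le D$ and put $\varepsilon'=\varepsilon/\sqrt d$, so that $u^T\delta>\varepsilon'$. By Lemma 8, there is a $k\ge n_0$, not depending on $\delta$, such that
$$\mathbb P^*(\|\bar T_l(N+g)\|\ge\varepsilon')<\tfrac12\quad\text{for all }l\ge k .$$
Since $\bar T_l(x+g)=\delta+\bar T_l(N+g)$, the sequence $x$ is $u$-positive at every time $l\ge k$.

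For $j\ge k$ we have $M_jx=-\Phi\delta-N+z$, where $z_t=2x_t$ for $t\le j$ and $z_t=0$ afterwards. Because $\|\delta\|\le D$, all these $z$ belong to a single set $K_{j,c}$. By Lemma 8, there is a time $h(j)>j$, not depending on $\delta$, such that
$$\mathbb P^*\big(\|\bar T_{h(j)}(-N+z+g)\|\ge\varepsilon'\big)<\tfrac12 .$$
By (2), $\bar T_l(M_jx+g)=-\delta+\bar T_l(-N+z+g)$. Hence $M_jx$ is not $u$-positive at time $h(j)$.

In the game $(u,k)$, a round that starts at time $j$ therefore ends by time $h(j)$, and it is won. Define
$$m_0=k,\qquad m_i=\max_{k\le j\le m_{i-1}}h(j).$$
By induction, the first $i$ rounds are won by time $m_i$. Choose $i$ with $c_k2^{-i}\le\beta$. Then $a_n(x)\le\beta$ for all $n\ge m_i$, and $m_i$ does not depend on $\delta$. $\square$

Lemma 9 proves the claim about $C_n^\beta$.

For $\hat\Theta_n$, fix an outcome on which (6) and Lemma 9 hold, and fix $\varepsilon>0$. Choose $k_1>n_0$ such that
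$$\|\hat\theta_k-\theta^*\|\le\varepsilon/2\quad\text{and}\quad w_k/4\le\varepsilon/2\qquad\text{for all }k\ge k_1 .$$
Let $n\ge k_1$ be so large that $a_n(e(\theta))\le\eta/(2k_1)$ for all $\theta\notin B_\varepsilon(\theta^*)$.

Suppose that such a $\theta$ belongs to $\hat\Theta_n$. It differs from $\hat\theta_n$, so the first inequality in (4) gives $\kappa>k_1>n_0$. Thus $\kappa$ is admissible. By (4) and (5),
$$\|\theta-\theta^*\|\le w_\kappa/4+\|\hat\theta_\kappa-\theta^*\|\le\varepsilon ,$$
a contradiction. $\square$

## APPENDIX III
## PROOFS OF COROLLARIES 3 AND 4

*Corollary 3.* If (a) holds, dither-closedness gives A3 for every noise in $\mathcal P$. Theorems 1 and 2 then give (b). Conversely, the point estimates in (b) are strongly consistent, which gives (a).

To derive (c) from (a), stop at the first $n$ with $C_n^\beta\subseteq B_\varepsilon(\hat\theta_n)$, and output $\hat\theta_n$. An error larger than $\varepsilon$ implies $\theta^*\notin C_n^\beta$, so under A1 it has probability at most $\beta$. Under A3, the rule stops almost surely by (6) and Lemma 9.

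This rule is Borel measurable. Indeed, the map $x\mapsto\mathbb P^*(u^T\bar T_l(x+g)>0)$ is a Gaussian convolution of a bounded function, and so is continuous. The set $C_n^\beta\setminus B_\varepsilon(\hat\theta_n)$ is therefore a finite Boolean combination of open sets, and hence $\sigma$-compact. Its graph, as a function of the data and the auxiliary variables, is Borel. By the Arsenin–Kunugui theorem [18, Thm. 18.18], a Borel set with $\sigma$-compact sections in a product of Polish spaces has a Borel projection.

The step from (c) to (a) is a standard Borel–Cantelli argument, cf. [19]. Run the rules with $\varepsilon=\beta=2^{-j}$, $j\ge1$. At time $n$, report the output of the rule with the largest $j\le n$ that has stopped, or zero if there is none. Almost surely, all rules stop and only finitely many exceed their tolerance. The reports therefore converge to $\theta^*$. $\square$

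*Corollary 4.* Represent the dither as $G'+G''$, where $G'$ and $G''$ are independent dithers with variances $s_t^2/2$. For $i,j\ge1$, build the above stopping rule from the $i$th estimator, using the dither $G''$, the tolerance $2^{-j}$ and $\beta=2^{-i-j}$. Among the rules with $i,j\le n$ that have stopped by time $n$, take the one with the largest $j$ and then the smallest $i$. Let $T_n^\circ$ be its output, or zero if there is no such rule.

Apply $T^\circ$ to $\Phi\theta+N+G'$. The noise $N+G'$ satisfies A1, so almost surely only finitely many rules exceed their tolerance. If the $i$th estimator satisfies A3, all rules $(i,j)$ stop almost surely. Hence $T_n^\circ\to\theta$ almost surely.

Thus $T^\circ$ satisfies A3 with the dither $G'$. Theorems 1 and 2, applied to $T^\circ$, complete the proof. $\square$

## APPENDIX IV
## PROOF OF THEOREM 5: ASYMPTOTIC SIZE

The first lemma is a concentration inequality for an arbitrary bounded function. Its proof applies the second-moment computation for Gaussian sign mixtures [20] to a conditioned sign distribution.

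**Lemma 10:** *Let $H:\mathbb R^n\to[0,1]$ be Borel, and put $f(y)\triangleq\mathbb E\,H(y+\gamma)$ with $\gamma\sim\mathcal N(0,I_n)$. Let $\sigma$ be a vector of i.i.d. fair signs, $h\in\mathbb R^n$, $\tau\in(0,1]$ and $\lambda>0$. If $\sum_th_t^4\le\lambda\le\tau^2/2$, then*
$$\mathbb P\big(|f(\sigma\circ h)-f(0)|>\tau\big)\le2\exp\Big(-\frac{\tau^4}{16\lambda}\Big).$$

*Proof.* Let $S=\{\sigma:f(\sigma\circ h)-f(0)>\tau\}$, and suppose that its probability $\pi$ is positive. Conditionally on $\sigma\in S$, the law of $\sigma\circ h+\gamma$ has density
$$\Lambda(y)=\mathbb E\big[\exp\big((\sigma\circ h)^Ty-\|h\|^2/2\big)\,\big|\,\sigma\in S\big]$$
with respect to the law of $\gamma$. By the Cauchy–Schwarz inequality,
$$\tau<\mathbb E\big[H(\gamma)(\Lambda(\gamma)-1)\big]\le\big(\mathbb E\Lambda(\gamma)^2-1\big)^{1/2}.$$

Let $\sigma'$ be an independent copy of $\sigma$, and put $V=\sum_t\sigma_t\sigma'_th_t^2$. Integrating over $\gamma$ gives $\mathbb E\Lambda(\gamma)^2=\mathbb E[e^V\mid\sigma,\sigma'\in S]$. For $r\ge1$, Jensen's inequality yields
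$$(1+\tau^2)^r\le\mathbb E[e^{rV}\mid\sigma,\sigma'\in S]\le\pi^{-2}\prod_t\cosh(rh_t^2)\le\pi^{-2}e^{r^2\lambda/2}.$$
Use $\log(1+\tau^2)\ge\tau^2/2$ and take $r=\tau^2/(2\lambda)\ge1$. This gives $\pi\le\exp(-\tau^4/(16\lambda))$. Replacing $H$ by $1-H$ bounds the other tail. $\square$

**Lemma 11:** *Assume A1, A2 and A4, and let $b_n$ be measurable functions of $|N|$. Almost surely,*
$$\sup_{\|\delta\|\le w_n}\big|F_n(b_n;N+\Phi\delta)-F_n(b_n;N)\big|\to0 .$$

*Proof.* Condition on $|N|$, and write $N=\sigma\circ|N|$. Then $N+\Phi\delta=\sigma\circ(|N|+\sigma\circ\Phi\delta)$. By the symmetry of $\alpha$ and $g$, the sequences
$$\alpha\circ(N+\Phi\delta)+g\qquad\text{and}\qquad\alpha\circ(|N|+\sigma\circ\Phi\delta+g)$$
have the same law under $\mathbb P^*$. Define
$$H(y)\triangleq\mathbb P^*\big(\|\bar T_n(\alpha\circ(|N|+s\circ y))\|\le b_n\big),\qquad h_t(\delta)\triangleq\varphi_t^T\delta/s_t .$$
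The function $H$ does not depend on $\sigma$. In the notation of Lemma 10,
$$F_n(b_n;N+\Phi\delta)=f(\sigma\circ h(\delta)),\qquad F_n(b_n;N)=f(0).$$
Moreover, $\sum_{t\le n}h_t(\delta)^4\le\lambda_n$ whenever $\|\delta\|\le w_n$.

Choose a $(w_n/n)$-net of $B_{w_n}(0)$ consisting of at most $(3n)^d$ of its points, and fix $\tau\in(0,1]$. For large $n$, Lemma 10 bounds the probability of a deviation larger than $\tau$ at some point of the net by
$$2(3n)^d\exp\big(-\tau^4/(16\lambda_n)\big).$$
This is summable, because $\lambda_n\log n\to0$. By the Borel–Cantelli lemma, the largest deviation on the net tends to zero almost surely.

Finally, $f$ is 1-Lipschitz, since the total variation distance between $\mathcal N(y,I)$ and $\mathcal N(y',I)$ is at most $\|y-y'\|$. If $\|\delta-\delta'\|\le w_n/n$, the Cauchy–Schwarz inequality gives
$$\|h(\delta)-h(\delta')\|^2\le\frac{w_n^2}{n^2}\sum_{t\le n}\frac{\|\varphi_t\|^2}{s_t^2}\le n^{-3/2}\lambda_n^{1/2}\to0 .$$
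The convergence therefore extends from the net to the ball. $\square$

We now prove the theorem. The function $F_n(\cdot\,;N)$ is the conditional distribution function of $\|\hat\theta_n-\theta^*\|$ given $|N|$. It is continuous, so $F_n(Q_n(p');N)=p'$. By A5 and the start of Appendix II, $\|\hat\theta_n-\theta^*\|=o(w_n)$ almost surely. Conditional dominated convergence then gives $F_n(w_n/4;N)\to1$ almost surely.

Apply Lemma 11 with $b_n=w_n/4$ and with $b_n=Q_n(p')$. Almost surely, there is a $k_2>n_0$ such that the following hold for all $k\ge k_2$:

1. $\|\hat\theta_k-\theta^*\|\le w_k/4$;
2. $F_k(w_k/4;e(\theta))\ge1-\eta/2$ whenever $\|\delta\|\le w_k$;
3. $F_k(Q_k(p');e(\theta))\ge p+\eta/(2k)$ whenever $\|\delta\|\le w_k$.

Since A5 implies A3, Theorem 2 gives $\hat\Theta_n\subseteq B_{w_{k_2}}(\theta^*)$ for all large $n\ge k_2$. For such an $n$, take $\theta\in\hat\Theta_n\setminus\{\hat\theta_n\}$. Let $k$ be the largest index in $\{k_2,\dots,n\}$ with $\|\delta\|\le w_k$.

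By property 2, the index $k$ is admissible. Hence $\kappa\ge k$, and $\kappa$ is admissible. By (4), (5), property 1 and A4,
$$\|\delta\|\le w_\kappa/4+w_\kappa/4\le w_k/2\le w_{k+1}.$$
The maximality of $k$ forces $k=n$, and so $\kappa=n$. Property 3 and (3) now give $\rho\le Q_n(p')$. By (4), $\|\theta-\hat\theta_n\|\le Q_n(p')$, which proves the inclusion.

For the last claim, $\Gamma\triangleq\sup_n\|\hat\theta_n-\theta^*\|/r_n$ is almost surely finite. Its conditional $p'$-quantile $\Gamma'$ given $|N|$ is thus also almost surely finite, and $Q_n(p')\le\Gamma'r_n$. For all large $n$, the region is therefore contained in $B_{(\Gamma+\Gamma')r_n}(\theta^*)$. $\square$

## APPENDIX V
## PROOF OF PROPOSITION 6

Let $P$ be the law of $Y_1,\dots,Y_n$ under the stated system. Let $P'$ be their law under the parameter $\theta=\theta^*-\delta$ and the independent symmetric noise $\alpha\circ(N+\Phi\delta)$. Put $K=\mathbb E_{P'}[(dP/dP')^2]$. Coverage under $P'$ and the Cauchy–Schwarz inequality give
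$$P(\theta\notin\Theta_n)\le\sqrt{0.05\,K}.$$

The constant $K$ is a product over $t$. A coordinate with $N_t=0$ contributes the factor 2. If $N_t\sim\mathcal N(0,v_t)$, put $h_t=\varphi_t\delta/\sqrt{v_t}$ and $x_t=e_t(\theta)/\sqrt{v_t}$. The likelihood ratio of this coordinate is $1+\tanh(h_tx_t)$. Under $P'$, the variable $x_t$ is symmetric with second moment $1+h_t^2$. The corresponding factor is therefore at most $\min\{2,\,1+h_t^2+h_t^4\}$.

In case (i), take $\delta=1$ and set aside the coordinate $t=1$. In case (ii), take $\delta=1/(4\varphi_{n-1})$ and set aside $t=n$. In both cases, the remaining coordinates satisfy $h_t^2\le1/16$ and $\sum h_t^2\le1/12$. Hence $K\le2e^{17/192}<2.2$, and $P(\theta\notin\Theta_n)\le\sqrt{0.11}<1/3$.

The error bound in (ii) holds because $|N_n+G_n|\le n$ for all large $n$, almost surely. $\square$
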